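\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Ex}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Copula inference without a volatility model:\\ the limits of testing dependence predictability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The break-robust test for dependence predictability of Mayer, Oka and Wied (2026) requires a correct volatility model. We determine what remains testable when the volatilities are arbitrary predictable processes, the conditional locations are known, and the null is constancy of the whole copula. Under weak moment, continuity and stability conditions on the alternative, there are exactly two cases. If the conditional innovation laws satisfy an explicit convolution identity, then under some volatility process no valid test has power above its level. Otherwise a single test, valid in finite samples, is consistent and detects departures in the given direction at the root-$n$ rate. Predictability confined to joint losses belongs to the second case. With a binary state, however, it cannot be attributed to the lower tail, and over a class of such alternatives with a bounded $q$th moment the minimax separation rate is $1/\log\log n$.
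\end{abstract}

\section{Introduction}\label{sec:intro}

Whether market stress today changes the way returns move together tomorrow is a basic question in the measurement of systemic risk. The difficulty is that stress also changes volatility. Copula methods separate the two effects by fitting a model to each margin and working with the residuals (e.g.\ \citealp{chenfan,patton}). \citet{mow}, henceforth MOW, turn this approach into a score test that needs no copula family, allows for structural breaks, and can be directed at either tail. Their margins must still follow a correctly specified parametric model, and they list the relaxation of this requirement among their open problems. We ask how much of their analysis can survive if nothing at all is assumed about volatility under the null.

For illustration, consider two mechanisms, neither of which affects the signs of returns or the marginal distributions of the innovations. In the first, a market downturn makes the sizes of joint losses more dependent and leaves joint gains alone. In the second, it has the same effect on joint losses and on joint gains. A lower-tail test with a correct volatility model sees the same signal in both. Without a volatility model, the first mechanism turns out to be detectable. The second can be undetectable by any test, even if quantile dependence moves from almost zero to almost one and the true volatility is constant (Section~\ref{sec:examples}).

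The general criterion is short. Let $\eps$ and $\eps'$ be independent draws from the innovation laws in two different states, or on two sides of a break, and consider the identity
\begin{equation}\label{eq:swap}
(\eps_1|\eps_1'|,\ \eps_2|\eps_2'|)\ \overset{d}{=}\ (\eps_1'|\eps_1|,\ \eps_2'|\eps_2|).
\end{equation}
For known conditional locations and the null of a constant copula, we obtain three results.

First, \eqref{eq:swap} is the exact boundary of testability. If it holds for all states and dates, there is a volatility process under which every valid test has power at most its level. If it fails, one explicit test is consistent, and it has power against departures in that direction of any order larger than $n^{-1/2}$. The power statement needs small positive and negative moments of the innovations, continuity in the state between finitely many breaks, and a law of large numbers for the state and the volatility. The level statement needs none of these and holds for every $n$.

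Second, detection does not bring localization. With a binary state, any predictability confined to joint losses is observationally equivalent, under a suitable volatility, to a model in which lower quantile dependence is not predictable at all. The separate lower-tail test of MOW therefore has no counterpart that works under every volatility.

Third, the uniform price of dropping the volatility model is very high. Consider alternatives confined to joint losses, with the down-market indicator as the state, bounded marginal densities, a bounded $q$th moment, and a bounded mean absolute log-volatility. Measured by the supremum distance between the two copulas, the minimax separation rate is $1/\log\log n$ for every finite $q$, as opposed to $n^{-1/2}$ with known volatility. The same test attains this rate.

The closest work that relaxes parametric filtering is by \citet{neumeyer} and \citet{chenhuangyi}, who rely on consistent nonparametric estimates of the marginal dynamics. Procedures that need no such estimates cover narrower questions. Sign methods in the tradition of \citet{blomqvist} and \citet{dufour} are invariant to scale, but signs carry no information on either mechanism above. \citet{giraitis} test for zero cross-correlation under general heteroskedasticity. \citet{archakov} tests for a change in an elliptical correlation in a way that is invariant to a volatility factor common to the series. \citet{wied} doubts that a fluctuation test for correlations can allow arbitrary variance changes under the null. Here the null copula is arbitrary and each series has its own unrestricted volatility. We know of no earlier characterization of the testable alternatives, or minimax rate, in this setting.

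Several of our tools are borrowed. Removing a common convolution factor by cross-multiplication is the idea behind blind channel identification \citep{xu}, and it is close in spirit to functional differencing \citep{bonhomme}. Our statistic resembles a test of matrix rank \citep{robinsmith}. Hiding randomness in a continuous conditioning variable follows \citet{shahpeters}. Slow rates and analytic continuation are familiar from deconvolution \citep{fan,meister}.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:stat} defines the test. Section~\ref{sec:power} contains the lower bounds and the matching power results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:con} concludes. The proofs are in the appendix.

\textbf{Notation.} For $y\in(\R\setminus\{0\})^2$, let $S(y)\in\mathcal S\coloneqq\{-1,1\}^2$ be the vector of signs and $L(y)\coloneqq(\log|y_1|,\log|y_2|)^\top$. The sets $\{S=s\}$ are the quadrants; the lower one is $(-\infty,0)^2$ and the upper one is $(0,\infty)^2$. If $\eps\sim P$, then $\bar P$ is the law of $(|\eps_1|,|\eps_2|)$. The law of the coordinatewise product of independent draws from $P$ and $\kappa$ is $P\odot\kappa$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\sf TV}$ for total variation distance.

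\section{Model and testing problem}\label{sec:model}

Given an initial value $Y_0$, we observe $(Y_t,Z_t)$, $t=1,\dots,n$, where
\begin{equation}\label{eq:model}
Y_{j,t}=\sigma_{j,t}\eps_{j,t},\qquad j\in\{1,2\}.
\end{equation}
The conditional locations have been subtracted; we return to them in Section~\ref{sec:loc}. The process $Y_t$ is adapted to a filtration $\mathcal F_t$. The volatility $\sigma_t\in(0,\infty)^2$ and the state $Z_t$, which takes values in a closed set $\mathcal Z\subset\R^k$, are $\mathcal F_{t-1}$-measurable. To treat states and breaks together, put
\[
X_t\coloneqq(t/n,Z_t)\in\mathcal X\coloneqq[0,1]\times\mathcal Z,\qquad v_t\coloneqq L(\sigma_t).
\]

\begin{assumption}\label{ass:model}
Given $\mathcal F_{t-1}$, $\eps_t$ has law $P_{X_t}$, where $\{P_x:x\in\mathcal X\}$ is a measurable family of laws with common continuous marginal cdfs $\mathsf F_1,\mathsf F_2$.
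\end{assumption}

This is the framework of MOW without the parametric form of $\sigma_t$. Each innovation on its own is independent of the past, and only the copula $\mathsf C_x$ of $P_x$ can be predictable. MOW write $\mathsf C_x(u)$ as a Gaussian copula with local correlation $\tanh(\theta(u)+\beta_t(u)^\top z)$ and test $\beta_t(u)=0$ for all $t$ and all $u$ in a set $\mathcal U$. For $\mathcal U=(0,1)^2$, their null becomes
\[
H_0:\quad P_x\ \text{does not depend on }x.
\]
A test is \emph{robust at level $\alpha$} if it rejects with probability at most $\alpha$ under every process that satisfies Assumption~\ref{ass:model} and $H_0$. The following relation restates \eqref{eq:swap}.

\begin{definition}
Two laws are \emph{scale equivalent}, written $P\approx P'$, if $P\odot\bar P'=P'\odot\bar P$.
\end{definition}

\section{Test statistic and critical value}\label{sec:stat}

For $\xi\in\R^2$, define vectors $m_t(\xi)$ and $\hat P(\xi)$ in $\mathbb C^4$ by
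\[
m_{t,s}(\xi)\coloneqq e^{i\xi^\top L(Y_t)}\bI\{S(Y_t)=s\},\qquad
\hat P_s(\xi)\coloneqq\int_{\{S=s\}}e^{i\xi^\top L}\,\dd P,\qquad s\in\mathcal S.
\]
Thus $\hat P$ collects the Mellin transforms of $P$ over the four quadrants. By Assumption~\ref{ass:model},
\begin{equation}\label{eq:cond}
\Ex[m_t(\xi)\mid\mathcal F_{t-1}]=e^{i\xi^\top v_t}\,\hat P_{X_t}(\xi).
\end{equation}
Volatility multiplies all four coordinates by the same number. Under $H_0$, the conditional means therefore stay on one complex line, however $\sigma_t$ behaves. We measure departures from a line through the $4\times4$ Hermitian matrix
\[
G(\xi)\coloneqq\frac1{n^2}\sum_{t,t'=1}^n e^{-|X_t-X_{t'}|^2/2}\,m_t(\xi)m_{t'}(\xi)^*.
\]
With $w$ the standard normal law on $\R^2$, the test statistic is
\begin{equation}\label{eq:T}
T\coloneqq n\int\{\tr G(\xi)-\lambda_{\max}(G(\xi))\}\,w(\dd\xi).
\end{equation}

\begin{proposition}\label{prop:level}
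For every $n$ and $\alpha\in(0,1)$, the test that rejects if $T\ge c_\alpha\coloneqq2\log(2/\alpha)$ is robust at level $\alpha$.
\end{proposition}

No bootstrap is involved. The volatilities may be explosive, may break at every date, and may depend on $Z_t$ in any way.

\section{Power properties}\label{sec:power}

\subsection{Further assumptions}

\begin{assumption}\label{ass:reg}
$(1)$ $\int(|y|^{\gamma}+|y|^{-\gamma})\,\dd\mathsf F_j(y)<\infty$ for some $\gamma>0$ and $j\in\{1,2\}$.
$(2)$ $[0,1]$ can be partitioned into finitely many intervals $I_\ell$ of positive length such that $x\mapsto P_x$ is weakly continuous on each $I_\ell\times\mathcal Z$.
\end{assumption}

\begin{assumption}\label{ass:lln}
The empirical law $\Gamma_n$ of $(X_t,v_t)$, $t\le n$, converges weakly in probability to a nonrandom law $\Gamma$ whose first marginal $\Gamma_X$ has support $\mathcal X$.
\end{assumption}

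The negative moment exists whenever the marginal densities are bounded, as in MOW. Assumption~\ref{ass:lln} holds if $(Z_t,\sigma_t)$ is stationary and ergodic within each regime and $Z_t$ has support $\mathcal Z$. It allows volatility to depend on the state and on past innovations.

The next lemma makes scale equivalence easy to check. Let $u^*\coloneqq(\mathsf F_1(0),\mathsf F_2(0))$ and
\[
B_{ss'}(P,P';\xi)\coloneqq\hat P_s(\xi)\hat P'_{s'}(\xi)-\hat P_{s'}(\xi)\hat P'_s(\xi).
\]

\begin{lemma}\label{lem:equiv}
Let $P,P'$ have copulas $\mathsf C,\mathsf C'$ and common continuous margins that satisfy Assumption~\ref{ass:reg}~$(1)$.
\begin{itemize}
\item[$(1)$] $P\approx P'$ if and only if $B_{ss'}(P,P';\xi)=0$ for all $s,s',\xi$.
\item[$(2)$] If $P\ne P'$, but the two laws agree on a quadrant of positive probability, then $P\not\approx P'$.
\item[$(3)$] If $\mathsf C(u)\neq\mathsf C'(u)$ for some $u$ with $u_1=u_1^*$ or $u_2=u_2^*$, then $P\not\approx P'$.
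\end{itemize}
\end{lemma}

\subsection{Alternatives that no test can detect}\label{sec:lower}

A \emph{state rule} specifies the law of each $Z_t$ given the earlier observations. Any exogenous process is an example, and so is the down-market indicator $Z_t=\bI\{Y_{2,t-1}<0\}$ of the application in MOW. Fix a state rule. For a family $R=\{R_x\}$, let $\PP[R]$ be the law of the sample when $Y_t$ has law $R_{X_t}$ given $Z_t$ and the earlier observations.

Suppose that at each date $\sigma_t$ is drawn afresh from a law $\kappa_{X_t}$, and that this draw belongs to $\mathcal F_{t-1}$. The sample then has law $\PP[P\odot\kappa]$, where $(P\odot\kappa)_x\coloneqq P_x\odot\kappa_x$. We call the volatility {\sf IID} if $\kappa_x$ is free of $x$.

\begin{proposition}\label{prop:lower}
Fix $n$, a state rule, and a family $\{P_x\}$ as in Assumption~\ref{ass:model}.
\begin{itemize}
\item[$(1)$] Suppose that $P_x\approx P_{x_0}$ for some $x_0$ and all $x$. Then there is an {\sf IID} volatility under which every robust level-$\alpha$ test has power at most $\alpha$.
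\item[$(2)$] Suppose that every $P_x$ has a density, makes $S(\eps)$ independent of $L(\eps)$, and gives $S(\eps)$ the same law. Then every robust level-$\alpha$ test has power at most $\alpha$ under the constant volatility $\sigma_t=(1,1)$.
\item[$(3)$] Suppose that $\mathcal Z=\{0,1\}$, that $P_x=P_z$ depends on the state only, and that $P_0\neq P_1$ agree outside the lower quadrant. Then, under some {\sf IID} volatility, the sample has the same law as under a process that satisfies Assumption~\ref{ass:model} with $\mathsf C_x(u)$ free of $x$ for all $u\le u^*$.
\end{itemize}
\end{proposition}

Parts (1) and (2) hold for each $n$, so a test that is consistent against these alternatives has worst-case size tending to one. Part (3) concerns the null of MOW for any $\mathcal U\subset[0,u_1^*]\times[0,u_2^*]$. A test that is valid for this null under all volatilities has trivial worst-case power against binary-state alternatives confined to the lower quadrant.

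One might suspect that these bounds arise only because the volatility is latent. This is not so.

\begin{lemma}\label{lem:obs}
Fix $n$, a state rule, $\{P_x\}$ as in Assumption~\ref{ass:model}, and $\{\kappa_x\}$. The rejection probability of any test under $\PP[P\odot\kappa]$ lies between the infimum and the supremum of its rejection probabilities under $\{P_x\}$ with volatilities $\sigma_t=\varsigma(Y_{t-1},X_t)$, where $\varsigma$ ranges over nonrandom measurable functions.
\end{lemma}

Hence the bounds persist if the level is required only for first-order nonparametric ARCH volatilities. They also bound the worst-case power over such volatilities.

\subsection{Alternatives that the test detects}

\begin{proposition}\label{prop:power}
Let $\{P_x\}$ have common continuous margins and satisfy Assumption~\ref{ass:reg}, with $P_{x_1}\not\approx P_{x_0}$ for some $x_0,x_1\in\mathcal X$. Suppose that Assumptions~\ref{ass:model} and~\ref{ass:lln} hold for data with innovation laws
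\[
(1-\eta_n)P_{x_0}+\eta_nP_x,\qquad \eta_n\in(0,1],\quad\sqrt n\,\eta_n\to\infty.
\]
Then $\PP(T\ge c\,n\eta_n^2)\to1$ for some $c>0$. In particular, the power of the test tends to one.
\end{proposition}

The choice $\eta_n=1$ gives a fixed alternative. An {\sf IID} volatility satisfies Assumption~\ref{ass:lln} whenever the state is exogenous, stationary and ergodic with support $\mathcal Z$, or is a nondegenerate down-market indicator. For such states, Propositions~\ref{prop:level}--\ref{prop:power} give the following characterization under Assumption~\ref{ass:reg}:
\begin{quote}
\emph{Robust tests that are consistent against $\{P_x\}$ under every volatility obeying Assumption~\ref{ass:lln} exist if and only if the laws $P_x$ are not all scale equivalent. Whenever they exist, the test based on $T$ is one of them.}
\end{quote}
The condition on $\eta_n$ has the best possible order in general. If $\dd P_x/\dd P_{x_0}$ is uniformly bounded and $\sigma_t$ is constant, the Kullback--Leibler divergence of the sample from the null is $O(n\eta_n^2)$.

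\subsection{The minimax separation rate}

In Proposition~\ref{prop:power}, the direction of the departure is fixed. We now ask for power that is uniform over directions. Fix $q>0$ and $K>1$. Let $\mathcal A_n(r)$ be the set of processes that satisfy Assumption~\ref{ass:model} with $Z_t=\bI\{Y_{2,t-1}<0\}$, with $P_x=P_z$ depending on the state only, and with the following properties:
\begin{itemize}
\item[($i$)] $\mathsf F_j(0)=1/2$ and $\Ex|\eps_{j,t}|^q\le K$, and $\mathsf F_j$ has a density with $(1+|y|)f_j(y)\le K$;
\item[($ii$)] $\Ex|v_t|\le K$ for all $t$;
\item[($iii$)] $P_0$ and $P_1$ agree outside the lower quadrant, and the upper quadrant has probability at least $1/K$;
\item[($iv$)] $\sup_u|\mathsf C_1(u)-\mathsf C_0(u)|\ge r$.
\end{itemize}
By Lemma~\ref{lem:equiv}~(2), none of these pairs is scale equivalent when $r>0$. If $\sigma_t$ were known, a two-sample Kolmogorov--Smirnov test would separate $\mathcal A_n(r)$ from the null at $r$ of order $n^{-1/2}$.

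\begin{proposition}\label{prop:minimax}
Fix $\alpha\in(0,1)$, $q>0$ and $K>1$.
\begin{itemize}
\item[$(1)$] For every $\delta\in(0,1)$, there is $c_1<\infty$ such that
\[
\liminf_{n\to\infty}\ \inf_{\mathcal A_n(c_1/\log\log n)}\PP(T\ge c_\alpha)\ge1-\delta.
\]
\item[$(2)$] There are $K_0<\infty$ and $c_2>0$, depending only on $q$, with the following property. If $K\ge K_0$, then for all large $n$ the set $\mathcal A_n(c_2/\log\log n)$ contains a process with $\sigma_t=(1,1)$ against which every robust level-$\alpha$ test has power at most $\alpha+O(1/n)$.
\end{itemize}
\end{proposition}

In part (2), the true volatility is constant, so any GARCH filter would be correctly specified. The entire loss comes from having to control size without relying on that fact.

\subsection{Unknown locations}\label{sec:loc}

Now let $Y_{j,t}=\mu_{j,t}+\sigma_{j,t}\eps_{j,t}$, with $\mu_t$ measurable with respect to $\mathcal F_{t-1}$. If $\mu_t=\mu_t(\lambda_0)$ is parametric, let $T(\lambda)$ be the statistic computed from $Y_t-\mu_t(\lambda)$, with $m_t=0$ when a residual is zero.

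\begin{proposition}\label{prop:loc}
$(1)$ Let $\Lambda_n$ be a confidence set for $\lambda_0$. Under Assumption~\ref{ass:model} and $H_0$, the test that rejects if $\inf_{\lambda\in\Lambda_n}T(\lambda)\ge c_\alpha$ does so with probability at most $\alpha+\PP(\lambda_0\notin\Lambda_n)$. It is consistent under the conditions of Proposition~\ref{prop:power} with $\eta_n=1$, provided that
\begin{equation}\label{eq:loc}
\sup_{\lambda\in\Lambda_n}\max_{j,t}|\mu_{j,t}(\lambda)-\mu_{j,t}(\lambda_0)|/\sigma_{j,t}=o_p(1).
\end{equation}
$(2)$ Suppose that a test has level $\alpha$ under $H_0$ for all predictable $\mu_t$ and $\sigma_t$. Then, at $\mu_t=0$ and $\sigma_t=(1,1)$ and under any state rule, its power is at most $\alpha$ against every family $\{P_x\}$ with densities.
\end{proposition}

The volatility model can thus be dropped, but the location model cannot be dropped along with it.

\section{Examples}\label{sec:examples}

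Throughout this section, the margins are standard normal, so that $u^*=(1/2,1/2)$.

\emph{Gaussian copulas.} If the correlation varies with the state or the date, so does $\mathsf C_x(u^*)$, and Lemma~\ref{lem:equiv}~(3) applies. Here the signs alone reveal the effect.

\emph{One patch.} The simulations of MOW use rectangular patchworks \citep{durante} in which the state affects the copula on $[0,1/2]^2$ only. The signs are then unpredictable. Nevertheless, Lemma~\ref{lem:equiv}~(2) applies because the upper quadrant is unchanged. Such families meet the non-equivalence condition of Proposition~\ref{prop:power} whether the effect is constant, starts in mid-sample, or reverses its sign.

\emph{Mirrored patches.} Let $(V_1,V_2)$ have an absolutely continuous copula $\mathsf D_z$. Independently, let $(S_1,S_2)$ be a pair of fair signs whose joint law is free of $z$. Put $\eps_j=S_j\Phi^{-1}(1-V_j/2)$. Proposition~\ref{prop:lower}~(2) applies to every choice of $\{\mathsf D_z\}$. If $S_1=S_2$, lower quantile dependence equals
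\[
\frac{\mathsf C_z(a,a)}{a}=\frac{\mathsf D_z(2a,2a)}{2a},\qquad 0<a\le1/2.
\]
For fixed $a\le1/4$, Gaussian copulas $\mathsf D_0$ and $\mathsf D_1$ with correlations near $-1$ and $1$ bring this ratio arbitrarily close to $0$ and $1$. This is the second mechanism of the introduction.

If the two signs are instead independent, then $|\mathsf C_1(u)-\mathsf C_0(u)|=|\mathsf D_1(\tilde u)-\mathsf D_0(\tilde u)|/4$, where $\tilde u_j=2\min(u_j,1-u_j)$. An undetectable change can therefore occur at any $u\in(0,1)^2$ with $u_1,u_2\ne1/2$. Together with Lemma~\ref{lem:equiv}~(3), this shows that the two lines through $u^*$ are exactly the points at which a change in the copula always rules out scale equivalence.

\section{Concluding remarks}\label{sec:con}

The volatility model in a test of dependence predictability buys three things: power against scale equivalent alternatives, attribution of an effect to one tail, and a polynomial minimax rate. With known locations and under Assumptions~\ref{ass:model}--\ref{ass:lln}, it is not needed to detect any other alternative.

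Propositions~\ref{prop:level}, \ref{prop:lower}~(1) and~\ref{prop:power} hold for $J>2$ series, with $2^J$ sign patterns, the same proofs and the same critical value. Two questions remain open. First, the critical value comes from a tail inequality and is conservative. We have not studied the power of $T$ at the sample sizes of applications, and a sharper calibration would be useful. Second, we have obtained the optimal rate in each detectable direction, but not the local power envelope.

\begin{thebibliography}{99}
\bibitem[Archakov(2026)]{archakov}
\textsc{Archakov, I.} (2026): ``A robust similarity estimator,'' arXiv:2601.12198.
\bibitem[Blomqvist(1950)]{blomqvist}
\textsc{Blomqvist, N.} (1950): ``On a measure of dependence between two random variables,'' \emph{Annals of Mathematical Statistics}, 21, 593--600.
\bibitem[Bonhomme(2012)]{bonhomme}
\textsc{Bonhomme, S.} (2012): ``Functional differencing,'' \emph{Econometrica}, 80, 1337--1385.
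\bibitem[Chen and Fan(2006)]{chenfan}
\textsc{Chen, X. and Y. Fan} (2006): ``Estimation and model selection of semiparametric copula-based multivariate dynamic models under copula misspecification,'' \emph{Journal of Econometrics}, 135, 125--154.
\bibitem[Chen et~al.(2021)]{chenhuangyi}
\textsc{Chen, X., Z. Huang, and Y. Yi} (2021): ``Efficient estimation of multivariate semi-nonparametric GARCH filtered copula models,'' \emph{Journal of Econometrics}, 222, 484--501.
\bibitem[Dufour(1981)]{dufour}
\textsc{Dufour, J.-M.} (1981): ``Rank tests for serial dependence,'' \emph{Journal of Time Series Analysis}, 2, 117--128.
\bibitem[Durante et~al.(2009)]{durante}
\textsc{Durante, F., S. Saminger-Platz, and P. Sarkoci} (2009): ``Rectangular patchwork for bivariate copulas and tail dependence,'' \emph{Communications in Statistics -- Theory and Methods}, 38, 2515--2527.
\bibitem[Fan(1991)]{fan}
\textsc{Fan, J.} (1991): ``On the optimal rates of convergence for nonparametric deconvolution problems,'' \emph{Annals of Statistics}, 19, 1257--1272.
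\bibitem[Giraitis et~al.(2024)]{giraitis}
\textsc{Giraitis, L., Y. Li, and P.~C.~B. Phillips} (2024): ``Robust inference on correlation under general heterogeneity,'' \emph{Journal of Econometrics}, 240, 105691.
\bibitem[Mayer et~al.(2026)]{mow}
\textsc{Mayer, A., T. Oka, and D. Wied} (2026): ``Local Gaussian copula inference with structural breaks: testing dependence predictability,'' arXiv preprint, March 2026.
\bibitem[Meister(2007)]{meister}
\textsc{Meister, A.} (2007): ``Deconvolving compactly supported densities,'' \emph{Mathematical Methods of Statistics}, 16, 63--76.
\bibitem[Neumeyer et~al.(2019)]{neumeyer}
\textsc{Neumeyer, N., M. Omelka, and \v{S}. Hudecov\'a} (2019): ``A copula approach for dependence modeling in multivariate nonparametric time series,'' \emph{Journal of Multivariate Analysis}, 171, 139--162.
\bibitem[Patton(2006)]{patton}
\textsc{Patton, A.~J.} (2006): ``Modelling asymmetric exchange rate dependence,'' \emph{International Economic Review}, 47, 527--556.
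\bibitem[Pinelis(1994)]{pinelis}
\textsc{Pinelis, I.} (1994): ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Annals of Probability}, 22, 1679--1706.
\bibitem[Ransford(1995)]{ransford}
\textsc{Ransford, T.} (1995): \emph{Potential Theory in the Complex Plane}, Cambridge University Press.
\bibitem[Robin and Smith(2000)]{robinsmith}
\textsc{Robin, J.-M. and R.~J. Smith} (2000): ``Tests of rank,'' \emph{Econometric Theory}, 16, 151--175.
\bibitem[Shah and Peters(2020)]{shahpeters}
\textsc{Shah, R.~D. and J. Peters} (2020): ``The hardness of conditional independence testing and the generalised covariance measure,'' \emph{Annals of Statistics}, 48, 1514--1538.
\bibitem[Wied(2017)]{wied}
\textsc{Wied, D.} (2017): ``A nonparametric test for a constant correlation matrix,'' \emph{Econometric Reviews}, 36, 1157--1172; arXiv:1210.1412.
\bibitem[Xu et~al.(1995)]{xu}
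\textsc{Xu, G., H. Liu, L. Tong, and T. Kailath} (1995): ``A least-squares approach to blind channel identification,'' \emph{IEEE Transactions on Signal Processing}, 43, 2982--2993.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem:equiv}}

By the Cauchy--Schwarz inequality, $\int e^{\gamma|L|/2}\,\dd P<\infty$, and likewise for $P'$. All $\hat P_s$ and $\hat P'_s$ are therefore real analytic on $\R^2$. Put $Q=\sum_s\hat P_s$ and $Q'=\sum_s\hat P'_s$. These are the characteristic functions of $L$ under $P$ and $P'$, so they do not vanish near the origin. By uniqueness of Fourier transforms, $P\approx P'$ is the same as
\begin{equation}\label{eq:cross}
\hat P_s\,Q'=\hat P'_s\,Q\qquad\text{for all }s\in\mathcal S.
\end{equation}

(1) Summing $B_{ss'}=0$ over $s'$ gives \eqref{eq:cross}. Conversely, \eqref{eq:cross} gives $\hat P'=(Q'/Q)\hat P$ near the origin. Every $B_{ss'}$ then vanishes there, and hence everywhere by analyticity.

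(2) Let the laws agree on the quadrant $s_0$. Then $B_{ss_0}=\hat P_{s_0}(\hat P_s-\hat P'_s)$, with $\hat P_{s_0}(0)>0$. If $P\approx P'$, it follows that $\hat P_s=\hat P_s'$ near the origin, and hence everywhere. So $P=P'$.

(3) Suppose that $P\approx P'$. The margins agree, so $Q(0,\xi_2)=Q'(0,\xi_2)$. By \eqref{eq:cross} and analyticity, $\hat P_s(0,\xi_2)=\hat P'_s(0,\xi_2)$ for all $s$ and $\xi_2$. Thus $(S(\eps),|\eps_2|)$ has the same law under $P$ and $P'$. This law determines the probability of $\{\eps_1\le0,\eps_2\le y\}$ for all $y$, so $\mathsf C(u_1^*,\cdot)=\mathsf C'(u_1^*,\cdot)$. The other line is treated symmetrically. \hfill$\square$

\section{Proof of Lemma \ref{lem:obs}}

Choose a measurable $V$ such that $V(x,\omega)$ has law $\kappa_x$ when $\omega$ is uniform on $[0,1]$. The law $\PP[P\odot\kappa]$ is generated by $\sigma_t=V(X_t,\omega_t)$ with independent uniforms $\omega_t$.

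Partition $\R^2$ into squares of side $2^{-m}$ and attach an independent uniform to each square. Let $\omega(y)$ be the one attached to the square containing $y$. Conditionally on these uniforms, $\varsigma(y,x)\coloneqq V(x,\omega(y))$ is a function of the required kind. Unconditionally, the sample can be generated by revealing each uniform when its square is first visited. It can thus be coupled to agree with a draw from $\PP[P\odot\kappa]$ whenever the points $Y_0,\dots,Y_{n-1}$ of that draw lie in distinct squares.

These points are almost surely distinct, because $\mathsf F_1$ is continuous. The coupling therefore succeeds with probability tending to one as $m\to\infty$. So $\PP[P\odot\kappa]$ is a limit in total variation of mixtures over $\varsigma$, which implies the claim. \hfill$\square$

\section{Proof of Proposition \ref{prop:level}}\label{app:level}

Let $\mathcal H$ be the complex $L^2$ space of the standard normal law on $\R^{1+k}$. Let $\phi(x)\in\mathcal H$ be the function $\zeta\mapsto e^{i\zeta^\top x}$, so that $\langle\phi(x),\phi(x')\rangle=e^{-|x-x'|^2/2}$. Then $G(\xi)$ is the Gram matrix of the four vectors
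\[
a_s(\xi)\coloneqq\frac1n\sum_{t=1}^n\phi(X_t)\,m_{t,s}(\xi),\qquad s\in\mathcal S.
\]
We regard $a=(a_s)$ as an element of the Hilbert space $\mathcal K\coloneqq L^2(w;\mathcal H\otimes\mathbb C^4)$. For $b\in\mathcal K$ with Gram matrices $G_b(\xi)$, put
\[
d(b)^2\coloneqq\int\{\tr G_b-\lambda_{\max}(G_b)\}\,\dd w,
\]
so that $T=n\,d(a)^2$. By the singular value decomposition, the integrand is the squared distance from $b(\xi)$ to the tensors of rank at most one. Consequently,
\begin{equation}\label{eq:lip}
|d(b)-d(b')|\le\|b-b'\|_{\mathcal K}.
\end{equation}

Under $H_0$, write $P_x=P$. Let $\Pi(\xi)$ be the orthogonal projection of $\mathbb C^4$ onto the orthogonal complement of $\hat P(\xi)$. The range of $I-\Pi(\xi)$ has dimension at most one, so $d((I\otimes(I-\Pi))a)=0$. By \eqref{eq:lip},
\[
\sqrt T\le\Big\|\frac1{\sqrt n}\sum_{t=1}^n\phi(X_t)\otimes\Pi m_t\Big\|_{\mathcal K}.
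\]
By \eqref{eq:cond}, the summands are martingale differences, and their norms are at most one. For martingale differences $e_t$ in a separable Hilbert space with $\|e_t\|\le1$, \citet[Thm 3.5]{pinelis} gives $\PP(\|\sum_{t\le n}e_t\|\ge r\sqrt n)\le2e^{-r^2/2}$. Take $r^2=c_\alpha$. \hfill$\square$

\section{Proof of Proposition \ref{prop:lower}}

(1) By definition, $P_x\odot\bar P_{x_0}=P_{x_0}\odot\bar P_x$ for every $x$. The left-hand side generates the sample under the family $\{P_x\}$ with {\sf IID} volatility $\bar P_{x_0}$. The right-hand side generates it under $H_0$, with innovation law $P_{x_0}$ and $\kappa_x=\bar P_x$. The two samples have the same law.

(2) For any two families $R$ and $R'$,
\begin{equation}\label{eq:tv}
\|\PP[R]-\PP[R']\|_{\sf TV}\le\sum_{t=1}^n\Ex_{\PP[R]}\|R_{X_t}-R'_{X_t}\|_{\sf TV}.
\end{equation}
To see this, interpolate by the laws that use $R$ up to date $t$ and $R'$ afterwards. Two consecutive laws differ in a single conditional distribution, and the history preceding it is distributed as under $\PP[R]$.

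Let $\nu_b$ be the law under which $S$ has the common sign distribution and $L$ is an independent $\mathcal N(0,b^2I)$ vector. The family $R'_x=\nu_b\odot\bar P_x$ generates a null process. In the coordinates $(S,L)$, $R'_x$ is obtained from $P_x$ by convolving the density of $L$ with $\mathcal N(0,b^2I)$. Hence $\|R'_x-P_x\|_{\sf TV}\to0$ as $b\to0$, for each $x$. Now apply \eqref{eq:tv} with $R=P$, and dominated convergence.

(3) The signed measure $P_1-P_0$ is concentrated on the lower quadrant and has zero margins. So both laws give this quadrant the same probability $p>0$. Moreover, the conditional laws $\kappa_0,\kappa_1$ of $(|\eps_1|,|\eps_2|)$ given this quadrant have the same margins. Put
\[
P'_z\coloneqq P_z\odot\kappa_{1-z},\qquad z\in\{0,1\}.
\]
The margins of $P'_z$ are continuous, are free of $z$, and put mass $u_j^*$ on the negative half-line. On the lower quadrant, the absolute values under $P'_z$ have the measure $p\,(\kappa_0\odot\kappa_1)$, which is also free of $z$. The copulas of $P'_0$ and $P'_1$ therefore agree at all $u\le u^*$. Finally,
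\[
P'_z\odot\kappa_z=P_z\odot(\kappa_0\odot\kappa_1).
\]
So $\{P'_z\}$ with volatility laws $\kappa_z$ produces the same sample as $\{P_z\}$ with {\sf IID} volatility $\kappa_0\odot\kappa_1$. \hfill$\square$

\section{Proof of Proposition \ref{prop:power}}\label{app:power}

\emph{Step 1: a lower bound for $T$.} This step uses only Assumption~\ref{ass:model}. Let $\tilde a$ be defined like $a$ in Appendix~\ref{app:level}, with $m_t$ replaced by its conditional mean \eqref{eq:cond}. Put
\[
W_{ss'}\coloneqq\tilde a_s\otimes\tilde a_{s'}-\tilde a_{s'}\otimes\tilde a_s,\qquad
D_n^2\coloneqq\int\sum_{s,s'}\|W_{ss'}\|^2\,\dd w.
\]
For $b,b'\in\mathcal H$,
\begin{equation}\label{eq:wedge}
\|b\otimes b'-b'\otimes b\|^2=2\{\|b\|^2\|b'\|^2-|\langle b,b'\rangle|^2\}.
\end{equation}
Write $\tilde G=G_{\tilde a}$. Since $\tilde a(\xi)$ is an average of tensors of norm at most one, $\tr\tilde G\le1$. Hence
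\[
\sum_{s,s'}\|W_{ss'}\|^2=2\{(\tr\tilde G)^2-\tr(\tilde G^2)\}\le2\{(\tr\tilde G)^2-\lambda_{\max}(\tilde G)^2\}\le4\{\tr\tilde G-\lambda_{\max}(\tilde G)\}.
\]
With \eqref{eq:lip} and the orthogonality of martingale differences, this yields
\begin{equation}\label{eq:signal}
\sqrt T\ge\tfrac12\sqrt n\,D_n-M_n,\qquad M_n\coloneqq\sqrt n\,\|a-\tilde a\|_{\mathcal K},\qquad\Ex[M_n^2]\le1.
\end{equation}
It remains to show that $\PP(D_n\ge c\,\eta_n)\to1$ for some $c>0$.

\emph{Step 2: reduction to the limit.} The form $B_{ss'}$ is bilinear and vanishes when its two arguments coincide. At the mixtures indexed by $x$ and $x'$, it therefore equals $\eta_nB^{\eta_n}_{ss'}(x,x';\xi)$, where
\[
B^\eta_{ss'}(x,x';\xi)\coloneqq(1-\eta)\{B_{ss'}(P_{x_0},P_{x'};\xi)+B_{ss'}(P_x,P_{x_0};\xi)\}+\eta\,B_{ss'}(P_x,P_{x'};\xi).
\]
For a law $\Gamma'$ on $\mathcal X\times\R^2$, define
\begin{equation}\label{eq:W}
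W^{\eta,\Gamma'}_{ss'}(\xi,\zeta,\zeta')\coloneqq\iint e^{i\zeta^\top x+i\zeta'^\top x'+i\xi^\top(v+v')}B^\eta_{ss'}(x,x';\xi)\,\Gamma'(\dd x,\dd v)\,\Gamma'(\dd x',\dd v').
\end{equation}
Let $\mathcal D(\eta,\Gamma')^2$ be the integral of $\sum_{s,s'}|W^{\eta,\Gamma'}_{ss'}|^2$ against the standard normal law of $(\xi,\zeta,\zeta')$. Then $D_n=\eta_n\mathcal D(\eta_n,\Gamma_n)$.

The integrand in \eqref{eq:W} is bounded, affine in $\eta$, and continuous except at the endpoints of the intervals $I_\ell$. These dates are $\Gamma$-null, because the time marginal of $\Gamma$ is Lebesgue measure. By bounded convergence, $\mathcal D$ is continuous at $(\eta,\Gamma)$ for each $\eta\in[0,1]$. In view of Assumption~\ref{ass:lln} and the compactness of $[0,1]$, it suffices to prove that $\mathcal D(\eta,\Gamma)>0$ for each $\eta\in[0,1]$.

\emph{Step 3: positivity.} Suppose that $\mathcal D(\eta,\Gamma)=0$. By continuity, every $W^{\eta,\Gamma}_{ss'}$ vanishes identically. Let $\psi_x$ be the conditional characteristic function of $v$ given $x$ under $\Gamma$. Uniqueness of Fourier transforms in $(\zeta,\zeta')$ shows that, for each $\xi$,
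\[
\psi_x(\xi)\,\psi_{x'}(\xi)\,B^\eta_{ss'}(x,x';\xi)=0\qquad\text{for }\Gamma_X\otimes\Gamma_X\text{-almost all }(x,x').
\]
Taking rational $\xi$ and using continuity in $\xi$, we can choose one null set for all $\xi$. For each $(x,x')$, the product $\psi_x\psi_{x'}$ is nonzero near the origin, and $B^\eta_{ss'}(x,x';\cdot)$ is real analytic. Hence $B^\eta_{ss'}(x,x';\cdot)\equiv0$ for almost all $(x,x')$.

On the other hand, $B^\eta_{ss'}(x_0,x_1;\xi)=B_{ss'}(P_{x_0},P_{x_1};\xi)$ for every $\eta$. By Lemma~\ref{lem:equiv}~(1), this is nonzero for some $(s,s',\xi)$. By Assumption~\ref{ass:reg}~(2), it stays nonzero when $x_0$ and $x_1$ are replaced, as arguments of $B^\eta_{ss'}$, by nearby points in their respective regimes. These two neighbourhoods contain nonempty relatively open subsets of $\mathcal X$, so they have positive $\Gamma_X$-measure. This is a contradiction. \hfill$\square$

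\section{Proof of Proposition \ref{prop:minimax}}

\subsection{Proof of Proposition \ref{prop:minimax} (1)}

Below, $c$ and $c'$ are positive constants that may change from line to line and depend only on $(q,K,\delta)$. Let $\Delta$ be the image under $L$ of the signed measure $P_1-P_0$, which is concentrated on the lower quadrant. Write $\hat\Delta$ for its Fourier transform and $|\Delta|$ for its variation measure.

By ($i$), $\log|\eps_j|$ has a density bounded by $2K$, and $\Ex|\eps_j|^{-1/2}\le1+4K$. The margins of $|\Delta|$ thus have densities bounded by $4K$. With $\gamma\coloneqq\min(q,1/2)/2$, there is also a constant $M\ge2$, depending only on $K$, such that
\begin{equation}\label{eq:expmom}
\int e^{\gamma|l|}\,|\Delta|(\dd l)\le\int e^{\gamma|L|}\,\dd(P_0+P_1)\le M.
\end{equation}
Every value of $\mathsf C_1-\mathsf C_0$ is the $\Delta$-mass of a possibly unbounded rectangle.

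\emph{Step 1: the test sees low frequencies.} The states $Z_2,\dots,Z_n$ are independent fair coin flips. Let $\Omega_n$ be the event that each state occurs at least $n/3$ times and that $n^{-1}\sum_t|v_t|\le K/\delta$. Then $\PP(\Omega_n)\ge1-\delta-o(1)$, uniformly over the class. Put
\[
b_z(\xi)\coloneqq\frac1n\sum_{t:Z_t=z}\phi(X_t)e^{i\xi^\top v_t}.
\]
Index the lower and upper quadrants by $-$ and $+$. By ($iii$), in the notation of Appendix~\ref{app:power},
\[
W_{-+}=\hat P_{0,+}\,\hat\Delta\,(b_1\otimes b_0-b_0\otimes b_1).
\]
Each $b_z$ is a function of $\zeta_1$ multiplied by $e^{i\zeta_2z}$. Therefore $|\langle b_0,b_1\rangle|\le e^{-1/2}\|b_0\|\|b_1\|$. On $\Omega_n$,
\[
\|b_z(0)\|\ge e^{-1/4}/3>1/4,\qquad\|b_z(\xi)-b_z(0)\|\le|\xi|K/\delta.
\]
Also $|\hat P_{0,+}(\xi)|\ge1/K-|\xi|M/\gamma$. By \eqref{eq:wedge}, there is thus a radius $\rho>0$, depending only on $(q,K,\delta)$, such that on $\Omega_n$,
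\[
D_n^2\ge c\,E,\qquad E\coloneqq\int_{|\xi|\le\rho}|\hat\Delta(\xi)|^2\,\dd\xi.
\]
By \eqref{eq:signal}, the power is at least $1-\delta-o(1)$, uniformly over the members of the class with $E>n^{-1/2}$. It remains to show that $E\le n^{-1/2}$ forces $\sup_u|\mathsf C_1-\mathsf C_0|\le c/\log\log n$ for large $n$.

\emph{Step 2: continuation to higher frequencies.} Suppose that $E\le n^{-1/2}$, and let $m\coloneqq\max_{|\xi|\le\rho}|\hat\Delta(\xi)|\le2$. Since $\hat\Delta$ is Lipschitz with constant $M/\gamma$, we have $|\hat\Delta|\ge m/2$ on a part of the disc with area at least $cm^2$. Hence $m\le cn^{-1/8}$.

Fix a unit vector $e\in\R^2$. By \eqref{eq:expmom}, $H(\lambda)\coloneqq\hat\Delta(\lambda e)/M$ is holomorphic and bounded by one on the strip $|\operatorname{Im}\lambda|<\gamma$. Remove the slit $[-\rho/2,\rho/2]$ from the strip, and let $\omega(\lambda)>0$ be the harmonic measure of the slit in the resulting domain.

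We use the two-constants theorem \citep[Section 4.3]{ransford}: a holomorphic function that is bounded by one in the domain, and by $\theta\le1$ at the slit, is bounded by $\theta^{\omega(\lambda)}$ at $\lambda$. It gives $|H(\lambda)|\le(m/M)^{\omega(\lambda)}$.

The discs of radius $\rho_0\coloneqq\min(\rho/2,\gamma)$ centred at real points $\lambda\ge\rho$ lie in the domain. By Harnack's inequality, $\omega$ falls by a factor of at most three over a step of length at most $\rho_0/2$. So $\omega(\lambda)\ge ce^{-b\lambda}$ for all $\lambda\ge\rho$, where $b\coloneqq2\log(3)/\rho_0$. Take $R\coloneqq(\log\log n)/(2b)$, so that $e^{-bR}=(\log n)^{-1/2}$. For large $n$, we obtain
\begin{equation}\label{eq:high}
\sup_{|\xi|\le R}|\hat\Delta(\xi)|\le M\exp(-c'\sqrt{\log n}).
\end{equation}

\emph{Step 3: smoothing.} Let $\vartheta$ be a probability density on $\R^2$ with a finite first moment whose Fourier transform vanishes outside the unit disc. A product of two rescaled densities proportional to $(\sin y/y)^4$ will do. Put $\vartheta_R(y)=R^2\vartheta(Ry)$.

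For a rectangle $A\subset[-R,R]^2$, the bound on the margins of $|\Delta|$ gives $|\Delta(A)-\Delta(A+y)|\le c|y|$. Fourier inversion and \eqref{eq:high} then give
\[
|\Delta(A)|\le\frac cR+\Big|\int\Delta(A+y)\vartheta_R(y)\,\dd y\Big|\le\frac cR+cR^4\exp(-c'\sqrt{\log n}).
\]
By \eqref{eq:expmom}, $|\Delta|$ puts mass at most $Me^{-\gamma R}$ outside $[-R,R]^2$. For large $n$, every rectangle therefore has $\Delta$-mass at most $c/R$ in absolute value. This proves the claim. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:minimax} (2)}

We place an oscillation of frequency $N$ in the lower quadrant of the null innovation law, and another in the volatility law of state~1. Each is wiped out by convolution with a smooth density. They survive only where they meet, that is, in the lower quadrant in state~1. Constants now depend only on $q$.

\emph{Step 1: a very smooth density with exponential tails.} Let $\chi(\xi)\coloneqq\exp(-\cosh(\theta\xi))$ with $\theta\coloneqq\pi/(3q+3)$. On the strip $|\operatorname{Im}\xi|\le q+1$, we have $|\chi(\xi)|\le\exp(-\frac12\cosh(\theta\operatorname{Re}\xi))$. A shift of the contour shows that the real, even function $\check\chi(l)\coloneqq\int e^{-i\xi l}\chi(\xi)\,\dd\xi$ satisfies $|\check\chi(l)|\le ce^{-(q+1)|l|}$.

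Let $g$ be the probability density proportional to $\check\chi^2$, and put $g_2\coloneqq g*g$. Then
\begin{equation}\label{eq:g}
g_2(l)\le ce^{-(q+1)|l|},\qquad|\hat g(\xi)|\le c\,(\chi*\chi)(\xi)\le c\,\chi(\xi/2).
\end{equation}
The last bound holds because one of the two arguments in the convolution is at least $|\xi|/2$ in absolute value. Define the odd functions
\[
p(l)\coloneqq g(l)\sin(Nl),\qquad h(l)\coloneqq g(l)\operatorname{sign}(l),\qquad\text{where }N\coloneqq\frac4\theta\log(8\log n).
\]
Both integrate to zero and are bounded by $g$ in absolute value. We have $2|\hat p(\xi)|\le|\hat g(\xi+N)|+|\hat g(\xi-N)|$ and $\max(|\xi|,|\xi\pm N|)\ge N/2$. So \eqref{eq:g} gives
\[
\|g*p\|_\infty\le\int|\hat g\,\hat p|\le c\,\chi(N/4)\le cn^{-4}.
\]
Since $|g*p|\le g_2$, it follows that
\begin{equation}\label{eq:small}
\|g*p\|_1\le\|g*p\|_\infty^{1/2}\int g_2^{1/2}\le cn^{-2}.
\end{equation}

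\emph{Step 2: the alternative.} In all the innovation laws below, the four quadrants are equally likely. We specify the conditional density of $L$ in each quadrant, writing $(f\otimes f')(l)=f(l_1)f'(l_2)$.

Under $P_0$, this density is $g_2\otimes g_2$ in all quadrants. The law $P_1$ is the same, except that in the lower quadrant the density is
\[
g_2\otimes g_2+(p*p)\otimes(g*h).
\]
This is nonnegative, because $|p*p|\le g_2$ and $|g*h|\le g_2$. The added term has zero margins, so both laws have marginal densities $f_j(y)=g_2(\log|y|)/(2|y|)$. Take $\sigma_t=(1,1)$. By \eqref{eq:g}, conditions ($i$)--($iii$) hold once $K\ge K_0(q)$.

To verify ($iv$), write
\[
(p*p)(l)=-\tfrac12\cos(Nl)\,g_2(l)+\tfrac12\int g(y)g(l-y)\cos(N(2y-l))\,\dd y.
\]
The last integral tends to zero uniformly over $0\le l\le\pi/(2N)$, by continuity of translation in $L^1$ and the Riemann--Lebesgue lemma. Hence
\[
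N\int_0^{\pi/(2N)}(p*p)(l)\,\dd l\ \longrightarrow\ -g_2(0)/2\ne0.
\]
The function $g*h$ does not depend on $n$. It is not zero, since its first moment is $\int|l|g(l)\,\dd l>0$. So its integral over some fixed interval is nonzero. It follows that $P_1-P_0$ gives some rectangle a mass of at least $c/N$ in absolute value. That mass is at most $4\sup_u|\mathsf C_1-\mathsf C_0|$, so ($iv$) holds with $r=c_2/\log\log n$ for large $n$.

\emph{Step 3: the null.} Let the innovation law $\nu$ have conditional density $(g+p)\otimes g$ in the lower quadrant and $g\otimes g$ in the other three. Let $\kappa_z$ be the volatility law under which $v_t$ has density $g\otimes g+z\,p\otimes h$. Under $\nu\odot\kappa_z$, the conditional density of $L$ outside the lower quadrant is
\[
g_2\otimes g_2+z\,(g*p)\otimes(g*h).
\]
In the lower quadrant, it is
\[
g_2\otimes g_2+z\,(p*p)\otimes(g*h)+(g*p)\otimes\{g_2+z\,(g*h)\}.
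\]
These differ from the densities of $P_z$ only by terms with the factor $g*p$. By \eqref{eq:small}, $\|\nu\odot\kappa_z-P_z\|_{\sf TV}\le cn^{-2}$. By \eqref{eq:tv}, the sample under the alternative is within $c/n$ in total variation of a sample that satisfies $H_0$. \hfill$\square$

\section{Proof of Proposition \ref{prop:loc}}

(1) The bound on the level follows from Proposition~\ref{prop:level} applied to $T(\lambda_0)$. For consistency, \eqref{eq:lip} gives
\[
\big|\sqrt{T(\lambda)/n}-\sqrt{T(\lambda_0)/n}\big|\le\frac1n\sum_{t=1}^n\|m_t(\cdot;\lambda)-m_t(\cdot;\lambda_0)\|_{L^2(w)}.
\]
Fix $b\in(0,1/2)$, and suppose that the left-hand side of \eqref{eq:loc} is at most $b^2$. At dates with $\min_j|\eps_{j,t}|>b$, the signs are unchanged and $L$ moves by at most $3b$, so the summand is at most $3b$. At all other dates, it is at most $2$. The expected share of the latter dates tends to zero with $b$, uniformly in $n$, because the margins are fixed and continuous. The right-hand side is thus $o_p(1)$, uniformly over $\Lambda_n$. Proposition~\ref{prop:power} with $\eta_n=1$ completes the proof.

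(2) Draw $\mu_t$ afresh from $P_{X_t}$, set $\sigma_t=(b,b)$, and take {\sf IID} standard normal innovations. This process satisfies $H_0$. Its sample has law $\PP[R']$, where $R'_x$ is the convolution of $P_x$ with $\mathcal N(0,b^2I)$. As $b\to0$, $R'_x\to P_x$ in total variation for each $x$. The claim follows from \eqref{eq:tv} with $R=P$, and dominated convergence. \hfill$\square$

\end{document}
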